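# Hierarchical modules determine the perceived information of any finite Markov network up to a universal constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Lynn, Papadopoulos, Kahn and Bassett, a person who follows a random walk on a network blurs its transitions over time. The information they perceive is the cross entropy between the walk and the blurred estimate. Data and random-graph ensembles suggest that hierarchical modularity keeps this quantity low. Here we prove that, up to a bounded number of bits, no other mechanism exists. For every finite stationary Markov source, weighted and directed, and every exponentially decaying memory, we construct a nested hierarchy of modules. Direct transitions, together with one baseline expectation per module, reproduce the perceived information to within an absolute constant. We also prove that a network whose transitions almost always respect some ranking of the nodes has nearly the largest possible divergence from the observer's expectations, however modular it is. The constants do not depend on size, degrees, weights or memory length. They are large, however, so these theorems are informative only for long memories.

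---

Which networks are easy for people to follow? Lynn et al. [1] made this question quantitative by modelling an observer's expectations as a discounted average of powers of the transition matrix, a form of the successor representation [2]. They found that real communication networks diverge unusually little from these expectations, and they attributed the effect to modules within a hierarchical organization. The evidence consisted of forty real networks, an expansion for short memories, and calculations in block models.

Such evidence cannot exclude other routes to efficiency. In a directed network with heterogeneous weights, many indirect paths might converge on the correct next stimulus without forming any module that the walk keeps revisiting. A story or a curriculum could then be easy to follow while always moving forward. We show that, for first-order Markov sources, all such mechanisms together save only a bounded number of bits.

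## Temporal integration adds to direct evidence

Throughout, a *network* is a stochastic matrix $P$ on a finite set $V$, together with a stationary distribution $\pi>0$. We write $\langle\cdot\rangle_P$ for the average over a transition $i\to j$ drawn with probability $\pi_iP_{ij}$. Logarithms are in base two. An observer with parameter $\eta\in(0,1)$ holds the expectations

$$\hat P=(1-\eta)\sum_{t\ge0}\eta^tP^{t+1}$$

and perceives $S(P,\hat P)=\langle-\log\hat P_{ij}\rangle_P=S(P)+D_{\rm KL}(P\|\hat P)$ bits per step, where $S(P)$ is the entropy rate.

The term $(1-\eta)P_{ij}$ is the observer's direct evidence for a transition. Longer paths multiply it by the *gain* $\gamma_{ij}=\hat P_{ij}/((1-\eta)P_{ij})\ge1$, so that

$$D_{\rm KL}(P\|\hat P)=-\log(1-\eta)-\langle\log\gamma_{ij}\rangle_P .$$

The first term is the worst case, and it diverges as the memory lengthens. To explain efficient communication is therefore to explain large gains.

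## Large gains come from modules

Define the *level* of a set of nodes $B$ by

$$\lambda(B)=\min_{u,v\in B}\hat P_{uv}/\pi_v .$$

From every node of $B$, the observer expects each node $v\in B$ with probability at least $\lambda(B)\pi_v$. This baseline ignores which edges exist inside $B$ and which way they point.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every network, every $\eta\in(0,1)$ and every $\varepsilon\in(0,\tfrac12]$, there is a partition of $V$ such that, with probability at least $1-\varepsilon$, a transition $i\to j$ has both ends in one part $B$ and satisfies*

$$\lambda(B)\pi_j\;\le\;\hat P_{ij}\;\le\;\max\big\{(1+\varepsilon)\,\lambda(B)\pi_j,\ \ \varepsilon^{-C}(1-\eta)P_{ij}\big\}.$$

Thus a typical transition either has bounded gain, or owes almost all of its expected probability to the baseline of its module. The polynomial factor is necessary: it must be at least of order $\varepsilon^{-2}$ (Supplementary Sec. 8).

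## Perceived information is set by a hierarchy

A *hierarchy* $\mathcal H$ is a sequence of partitions $\mathcal H_1,\mathcal H_2,\dots$ of $V$, each refining the next, such that a transition crosses $\mathcal H_k$ with probability at most $2^{-k}$. Its parts are called modules. For a transition $i\to j$, let $\lambda_{ij}$ be the level of the smallest module containing both ends, and put

$$S_{\mathcal H}=\Big\langle-\log\max\big\{(1-\eta)P_{ij},\ \lambda_{ij}\pi_j\big\}\Big\rangle_P .$$

This expression replaces all paths of length two or more by one number per module.

**Theorem 2.** *There is an absolute constant $C$ such that, for every network and every $\eta\in(0,1)$,*

$$\min_{\mathcal H}S_{\mathcal H}-C\;\le\;S(P,\hat P)\;\le\;\min_{\mathcal H}S_{\mathcal H}.$$

No assumption is made about reversibility, degrees or mixing. Whenever temporal integration saves many bits, nested modules account for all but $C$ of them.

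## One-way networks do not support efficient communication

A module's baseline applies in both directions. Theorem 1 therefore implies that, with probability at least $1-\varepsilon$,

$$\gamma_{ij}\le\varepsilon^{-C}\qquad\text{or}\qquad\pi_i\hat P_{ij}\le(1+\varepsilon)\,\pi_j\hat P_{ji}.$$

Let $\chi=\sum_{i,j:\,P_{ij}>0}\pi_j\hat P_{ji}$ be the probability that the observer assigns to reversed edges. Since $\lambda_{ij}\pi_i\le\hat P_{ji}$, Theorem 2 and Jensen's inequality give

$$D_{\rm KL}(P\|\hat P)\ge-\log(1-\eta+\chi)-C.$$

If every directed cycle has length at least $g\ge2$, then $\chi\le\eta^{g-2}$. Efficient communication thus requires the walk to be able to come back.

A related bound holds for any fading memory. The *feedback* $\beta$ of a network is the minimum, over rankings of its nodes, of the probability that a transition fails to move strictly down the ranking.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\hat P=\sum_{t\ge0}f(t)P^{t+1}$, where $f\ge0$ is non-increasing and sums to one. Then every network satisfies*

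$$D_{\rm KL}(P\|\hat P)\ge-\log\big(f(0)+\beta\big)-C .$$

Always $D_{\rm KL}\le-\log f(0)$. Hence a network with $\beta\le f(0)$ is within a constant of the worst case, whatever its clustering, hubs or modularity. For exponential memory the bound is tight up to $C$. A directed cycle of length $\ell$ has $\beta=1/\ell$ and $2^{-D_{\rm KL}}=(1-\eta)/(1-\eta^\ell)\ge\max\{1-\eta,\beta\}$.

For regular networks, the cost of one-way structure is already visible at the average value $\eta=0.8$ measured in ref. [1].

**Proposition 4.** *For exponential memory on an unweighted network with all in- and out-degrees equal and $\pi$ uniform, the mean gain $\bar\gamma=\langle\gamma_{ij}\rangle_P$ obeys*

$$\bar\gamma\le1+\frac{\chi}{1-\eta}+\sqrt{2\bar\gamma-(1-\eta^2)\bar\gamma^2}.$$

*In particular, $D_{\rm KL}>0.9$ bits when $\eta=0.8$ and $\chi$ is sufficiently small.*

Eight of the nine undirected music networks in ref. [1] lie below this value.

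## Conclusions and outlook

For finite Markov sources, the link between efficiency and hierarchical modularity holds in every network, up to an additive constant. The relevant modules are sets that the walk rarely leaves and whose members it revisits in all directions.

Three limitations remain. First, our constants are far too large for Theorems 1–3 to constrain a network at $\eta=0.8$, and their best values are unknown. Second, the hierarchy may depend on $\eta$, and its levels are defined through $\hat P$. Theorem 2 describes the structure of expectations and is not a shortcut for computing them. Third, the first-order Markov assumption cannot be dropped. A source with one additional hidden variable can have vanishing feedback and vanishing divergence (Supplementary Sec. 8). Long-range dependence may therefore offer narratives a route to efficiency that no Markov network has.

## Methods

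**Halving the lifetime.** Up to a scalar, $\hat P$ counts the visits of a walk that is killed with probability $1-\eta$ at each step. We repeatedly replace a killed walk of mean lifetime $H$ by walks of mean lifetime $H/2$. Each replacement changes the unexplained part of the gain by at most a negative power of $H$. These errors are summable, which makes the result independent of $\eta$.

**Ordered and flat regions.** Each replacement examines the expected number of visits to a node from a source in the walk's past. Where this quantity changes along the walk, it supplies an ordering, and we cut the ordered walk into short episodes. Where it does not change, the visit counts are nearly of rank one. We record this flat component as the level of a module and remove it by additional killing.

---

# Supplementary Information

## 1 Introduction

Sec. 2 discusses earlier work. Sec. 3 collects facts about killed walks, and Sec. 4 cuts ordered walks into episodes. Sec. 5 contains the main induction. Sec. 6 proves Theorems 1 and 2, and Sec. 7 proves Theorem 3 and Proposition 4. Sec. 8 gives two limiting examples. All constants in $O(\cdot)$ are absolute, and inequalities between matrices are entrywise.

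## 2 Previous work

Lynn et al. [1] derived the upper bound $D_{\rm KL}\le-\log f(0)$, a first-order correction from triangles, and approximations for random ensembles. Qian et al. [3] numerically optimized the weights presented to a learner. Neither gives a structure theorem for arbitrary networks.

The closest decomposition theorems concern undirected graphs. Triangle-rich graphs contain disjoint dense clusters [4,5], which capture a portion of the triangles or of the Frobenius norm. Alev, Anari, Lau and Oveis Gharan [6] showed that every undirected graph can be cut sparsely into parts of small effective-resistance diameter, with no loss depending on size. Theorem 1 has a similar form. It applies to non-reversible walks, and it measures errors against the individual probability $P_{ij}$, which may be arbitrarily small. Ultrametric matrices are known to be Green functions of Markov chains [7], and Theorem 2 is an approximate converse along typical transitions. Kitaev [8] studied channels that are nearly idempotent, whereas we assume no such closeness.

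Lemma 2 borrows its central device from OpenAI's proof that Thompson's group $F$ is nonamenable [9]. That proof defines Hilbert-valued colours by a well-founded recursion through a Benyamini–Sternfeld map [10]. Here we drive such a recursion with a Green function and iterate it over time scales. We also use random hyperplanes [11], random-radius ball carving [12], Gaussian projections [13], Doeblin minorization and the sweep argument from Cheeger's inequality.

## 3 Killed walks

Let $A\ge0$ be a matrix on a finite set $V$, with row sums at most one and spectral radius below one. Put $G=(I-A)^{-1}$ and $\Gamma=G-I$. A row vector $m\ge0$ is *excessive* if $mA\le m$. Its *flow* $\mu_{xy}=m_xA_{xy}$ has row and column sums at most $m$. When $m>0$, the reversed walk is $A^*_{yx}=\mu_{xy}/m_y$. The *lifetime* of a set $B$ is the maximum of $G1_B$ on $B$.

We use two standard facts [14].

- **Traces.** The walk observed only on $B$ has a transition matrix at least $A|_{B\times B}$, and its Green function is $G|_{B\times B}$. Excessive vectors restrict to excessive vectors of this *trace*.
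- **Domination.** Let $e,\phi\ge0$ with $A\phi\le\phi$. If $Ge\le\phi$ on the support of $e$, then $Ge\le\phi$ everywhere.

Expanding the square shows that every real function $\phi$ satisfies

$$\sum\mu_{xy}(\phi_x-\phi_y)^2\le2\sum m_x\phi_x(\phi-A\phi)_x,\tag{1}$$

and likewise with $A^*$ in place of $A$. A *random grid* of mesh $\omega$ divides the line into intervals of length $\omega$ with a uniform offset. It separates $a$ from $b$ with probability at most $|a-b|/\omega$.

**Lemma 1.** *Let $m$ be excessive, $Z\subseteq V$ and $q>0$. Let $a$ be a Hilbert-valued function with $|a|\le1_Z$, and put $v=Ga/(q+G1_Z)$. Then $\sum\mu_{xy}|v_x-v_y|^2\le2m(Z)/q$.*

*Proof.* Put $k=q+G1_Z$ and $\Psi=k|v|^2$. Then $Ak\le k$, $A(kv)=kv-a$ and $|v|\le1$. Hence

$$\sum_yA_{xy}k_y|v_y-v_x|^2\le(A\Psi)_x-\Psi_x+2\langle v_x,a_x\rangle .$$

Sum against $m$, and use $mA\le m$ and $k\ge q$. ∎

## 4 Cutting ordered walks into episodes

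For a real function $w$ on $V$, let $N_w(x)=\sum_{y:\,w_y\ge w_x}G_{xy}$. This counts the future visits that fail to descend in $w$.

**Lemma 2.** *Let $m$ be excessive, $w$ arbitrary and $n\ge1$. There are disjoint sets, called episodes, each of lifetime at most $n^2$, whose union $F$ makes both of the following $O(n^{-1/2})\,m(V)$:*

1. *the flow on pairs that meet $F$ but do not lie in one episode;*
2. *the weight $m\{x\notin F:N_w(x)\le n\}$.*

*Proof.* There is a Lipschitz retraction $R$ of the unit ball of $\ell^2$ onto the unit sphere [10]. Set $\Phi(v)=-R(8v)$ for $|v|\le\frac18$, and $\Phi(v)=-v/|v|$ otherwise. Then $\Phi$ is $L$-Lipschitz for an absolute $L\ge1$, and

$$|\Phi(v)|=1,\qquad\langle\Phi(v),v\rangle\le\tfrac18 .$$

Let $Y=\{N_w\le n\}$.

*One split.* Fix a set $B$ and a scale $q\ge8Ln$. Put $Z=B\cap Y$ and $h=G1_Z$. Set $a=0$ off $Z$. On $Z$ define, in increasing order of $w$,

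$$a_x=\Phi\Big(\frac1{q+h_x}\sum_{y\in Z,\ w_y<w_x}G_{xy}a_y\Big).$$

Let $v=Ga/(q+h)$ and $u=\Phi(v)$. For $x\in Z$ the terms omitted from the sum have total weight at most $n$, so $|u_x-a_x|\le Ln/q\le\frac18$. Consequently, whenever $h_x\ge q$,

$$\sum_{y\in Z}G_{xy}\langle u_x,u_y\rangle\le(q+h_x)\langle u_x,v_x\rangle+\tfrac18h_x\le\tfrac38h_x .$$

Split $B$ by applying a uniformly random hyperplane through the origin to the vectors $u_x$, within their span. Two nodes are separated with probability between $(1-\langle u_x,u_y\rangle)/4$ and $|u_x-u_y|/2$. Let $h'_x$ be the value of $h_x$ with $B$ replaced by the half containing $x$. If $h_x\ge q$, then $\mathbb Eh'_x\le\frac{27}{32}h_x$. So in all cases

$$\mathbb Eh'_x\le\tfrac78h_x+\tfrac18q .$$

By Lemma 1 and Cauchy–Schwarz, the expected flow cut is at most $Lm(B)/\sqrt q$.

*Iteration.* Start from the single part $V$. Split every part at scale $q_k=8Ln(8/7)^{k/2}$, for $k=k_0,k_0-1,\dots,0$ in turn. The expected total cut is $O(n^{-1/2})m(V)$. For $x$ in a final part $B$, write $h_x=G1_{B\cap Y}(x)$. If $k_0$ is large enough, then

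$$\mathbb Eh_x\le1+\sum_k(7/8)^kq_k=O(n).$$

*Trimming.* In each final part $B$, keep as an episode the nodes where $G1_B/(n^2+G1_B)\le\zeta$, with $\zeta$ uniform on $[\frac13,\frac12]$. Episodes have lifetime at most $n^2$. By Lemma 1, the additional expected cut is $O(m(V)/n)$.

By Markov's inequality, the nodes with $h_x>n^{3/2}$ have expected weight $O(n^{-1/2})m(V)$. Let $Z'$ consist of the other discarded nodes of $B\cap Y$. On $Z'$ we have $G1_B>n^2/2$, and so $G1_{Z'}\le2n^{-1/2}G1_B$. By domination this holds everywhere. Summing against $m-mA\ge0$ gives $m(Z')\le2n^{-1/2}m(B)$.

The sum of the two quantities in the lemma therefore has expectation $O(n^{-1/2})m(V)$, and some outcome attains this bound. ∎

A general network has no preferred ordering. The next lemma extracts one from any second excessive vector.

**Lemma 3.** *Let $m>0$ and $m'\ge0$ be excessive, and let $\mu$ be the flow of $m$. Put $w=m'/m$ and $\Delta_y=\sum_x\mu_{xy}(\sqrt{w_x}-\sqrt{w_y})^2$. Then $\Delta_y\le2m'_y$ and $\sum_y\Delta_yN_w(y)\le2m'(V)$.*

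*Proof.* Excessiveness gives $\sum_x\mu_{xy}(w_x+w_y)\le2m'_y$, which proves the first claim. Put $\nu=m\sqrt w$ and $\sigma=\nu-\nu A$. Cauchy–Schwarz gives $\sigma\ge0$, and expanding the square gives $\Delta_y\le2\sigma_y\sqrt{w_y}$. Since $\sqrt{w_y}N_w(y)\le(G\sqrt w)_y$ and $\sigma G=\nu$, the sum is at most $2\sum_y\nu_y\sqrt{w_y}=2m'(V)$. ∎

## 5 Cores account for large gains

A *system* is a killed walk $A$ with two positive excessive vectors: a weight $m$ and a reference $\pi$. Its *size* is $m(V)$ and its *load* is $mG1$.

Fix $K\ge1$ and put $M=K^{1/4}$. A *core of height $\lambda$* is a set $B$ such that

$$\Gamma_{uv}\ge\lambda\pi_v\quad(u,v\in B),\qquad\lambda\pi(B)\ge M .$$

Let $\rho_{xy}$ be the greatest height of a core containing $x$ and $y$, or zero if there is none. Put $\theta_{xy}=\min\{A_{xy}/\Gamma_{xy},1/K\}$, with $\theta_{xy}=0$ when $A_{xy}=0$. The *defect* of the system is

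$$\mathcal D=\sum_{x,y}m_x\theta_{xy}(\Gamma_{xy}-\rho_{xy}\pi_y).$$

Each term lies in $[0,\mu_{xy}]$, and $\mathcal D\le\text{load}/K$. Size, load and defect add over disjoint unions.

**Proposition 5.** *Every system of size at most one has $\mathcal D=O(K^{-1/800})$.*

We will replace a system by the disjoint union of its traces on sets $B$, which may overlap. Each trace keeps the reference $\pi$ and receives an excessive weight $m^B$, with $\sum_Bm^B\le m$. Passing to a trace preserves $\Gamma$, cannot decrease $\theta$, and cannot increase $\rho$. The new defect $\mathcal D'$ therefore satisfies

$$\mathcal D\le\mathcal D'+\sum_{x,y}A_{xy}\Big(m_x-\sum_{B\ni x,y}m^B_x\Big).\tag{2}$$

We call the last sum the *loss*. For a partition, the loss is the flow cut. Deleting nodes loses at most twice their weight.

**Lemma 4.** *There is an absolute $H_0$ with the following property. If $H\ge\max\{H_0,M^2\}$, every system of size at most one and load at most $H$ can be replaced by one of size at most one and load at most $H/2$, with $\mathcal D\le\mathcal D'+O(H^{-1/400})$.*

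*Proof of Proposition 5.* We may assume $K\ge H_0^2$. Choose $j$ so that $2^j\sqrt K$ exceeds the load. Apply Lemma 4 with $H=2^j\sqrt K,\dots,2\sqrt K$. The errors sum to $O(K^{-1/800})$, and the final defect is at most $K^{-1/2}$. ∎

*Proof of Lemma 4.* Put $\delta=H^{-1/200}$, which we may assume is small, and $T=H/\delta=\delta^{-201}$. Delete the nodes where $G1>T$ or $mG>Tm$. They have weight at most $2\delta$. After passing to the trace, we may assume

$$G1\le T,\qquad mG\le Tm .$$

Steps 1–3 construct a single family of traces, to which we apply (2).

**Step 1: ordered regions.** For each source $z$ put

$$m^z_y=m_zG_{zy}/T,\qquad w^z_y=m^z_y/m_y,\qquad c_y=\big(\sqrt{w^z_y}\big)_{z\in V}.$$

Each $m^z$ is excessive and $\sum_zm^z\le m$. In particular the Euclidean norm $|c_y|$ is at most one.

Apply Lemma 2 to $m^z$ and $w^z$ with $n=\delta^{-88}$. Call the resulting sets $z$-episodes, and their union $F_z$. Summed over $z$, both error terms of that lemma are $O(\delta^{44})$.

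Let $b_y=\sum_zw^z_y1_{F_z}(y)\in[0,1]$. Since $m^z-m^zA$ is a point mass $m_z/T$ at $z$,

$$m_y(b-A^*b)_y\le\frac{m_y}T+\sum_z\sum_{x\notin F_z}m^z_xA_{xy}1_{F_z}(y).$$

Thus (1) gives $\sum\mu_{xy}(b_x-b_y)^2=O(\delta^{44})$. Partition $V$ by applying a random grid of mesh $\delta^{21}$ to $b$. Some offset loses $O(\delta)$. For a part $W$, let $b_W$ be the upper endpoint of its grid interval.

Suppose $b_W>\delta^{20}$. For every $z$ and every $z$-episode $B$, take the trace on $B\cap W$ with weight $m^z/b_W$. Nodes of weight zero are omitted, since they carry no flow. These weights sum at $y$ to $m_yb_y/b_W\le m_y$. The loss at a pair $x,y\in W$ is

$$\mu_{xy}\Big(1-\frac{b_x}{b_W}\Big)+\frac1{b_W}\sum_zm^z_xA_{xy}\,1[x\in F_z\text{ and }y\text{ is not in its }z\text{-episode}].$$

Over all such parts this totals $O(\delta)$. The traces have total load at most $n^2\le\delta H$.

Let $U$ be the union of the other parts, so that $b\le\delta^{20}$ on $U$. Write $\Delta^z_y$ for the quantity of Lemma 3 with $m'=m^z$. We sum it over all $z$ and all $y\in U$, in three cases:

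- Pairs with $y\in F_z$ contribute at most $2\delta^{20}$.
- Pairs with $y\notin F_z$ and $N_{w^z}(y)\le n$ contribute $O(\delta^{44})$.
- Pairs with $N_{w^z}(y)>n$ contribute at most $2/n$.

Since $\sum_z\Delta^z_y=\sum_x\mu_{xy}|c_x-c_y|^2$, Cauchy–Schwarz yields

$$\sum_{x,y\in U}\mu_{xy}|c_x-c_y|=O(\delta^{10}).\tag{3}$$

From now on, subsets of $U$ carry the weight $m$.

**Step 2: clustering $U$.** Measure distance by $|c_x-c_y|$. Put $r=\delta^7$, and let $O_y\subseteq U$ be the closed ball of radius $r$ about $y$. Call $y\in U$ *dense* if $\sum_{z\in O_y}w^z_y\ge\delta^2$.

Choose a maximal family of dense *centres* at mutual distance greater than $2r$. Their balls are disjoint. If $x$ is within $4r$ of a centre $y$, then $|c_x1_{O_y}|\ge\delta-4r\ge\delta/2$. Hence each $x$ is within $4r$ of at most $4/\delta^2$ centres.

Draw one radius uniformly from $[2r,3r]$, and assign each node of $U$ to the first centre within that radius, if there is one. This creates *cells* of diameter at most $6r$, and a remainder with no dense node. A pair at distance $d\le r$ is separated with probability at most $4d/(\delta^2r)$, and this bound is trivial for $d>r$. By (3), some radius loses $O(\delta)$.

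On the remainder, take the inner product of $c_y$ with a standard Gaussian vector, and partition by a random grid of mesh $\delta^2r$. A pair at distance $d$ is separated with probability at most $d/(\delta^2r)$, and stays together with probability at most $\delta^2r/d$. The expected loss is $O(\delta)$.

The load of the resulting parts is $T\sum_ym_y\sum_zw^z_y$, where $z$ runs over the part containing $y$. Nodes $z\in O_y$ contribute less than $\delta^2$ to the inner sum, because $y$ is not dense. The other nodes contribute at most $\delta^2$ in expectation. By Markov's inequality, some outcome has both loss $O(\delta)$ and load $O(\delta^2T)$.

**Step 3: flattening the cells.** Let $B$ be a cell and put $\phi=G1_B$. For $y,y'\in B$,

$$\sum_z|w^z_y-w^z_{y'}|\le|c_y-c_{y'}|\,|c_y+c_{y'}|\le12r .$$

Multiply by $Tm_ym_{y'}/m(B)$, sum over $y$ and $y'$, and use the triangle inequality. This gives

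$$\sum_{z,y\in B}m_z\,\big|G_{zy}-\phi_zm_y/m(B)\big|\le12rT\,m(B).$$

By (1), $\sum\mu_{xy}(\phi_x-\phi_y)^2\le2Tm(B)$. Partitioning $B$ by a suitable grid of mesh $rT$ applied to $\phi$ therefore loses $O(\delta)m(B)$. On each piece, replace $\phi$ by its minimum there. The total absolute error over the pieces is then at most $13rT\,m(B)$.

For matrices on a piece, use the submultiplicative norm

$$\|X\|=\max\Big\{\max_x\sum_y|X_{xy}|,\ \ \max_y\sum_x\frac{m_x}{m_y}|X_{xy}|\Big\}.$$

Delete the nodes at which either of these sums, for the error matrix, exceeds $\delta^6T$. Their total weight is at most $26\delta$. On every remaining piece, now renamed $B$,

$$G=h\Pi+E,\qquad\|E\|\le\delta^6T .$$

Here $h\le T$ is a constant, and every row of $\Pi$ equals $\bar m=m/m(B)$. If $h\le\delta^2T$, the piece has lifetime at most $2\delta^2T$ and we keep it. Otherwise $\|E\|\le\delta^4h$, and we treat it in Step 4.

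**Step 4: removing the flat component.** Let $A$ now denote the trace on such a piece $B$. For nonnegative matrices $X$ and $Y$,

$$XY\ge\big(1-\|X-\Pi\|-\|Y-\Pi\|\big)\Pi .\tag{4}$$

To see this, apply $ab\ge1-|1-a|-|1-b|$ to $a=X_{xz}/\bar m_z$ and $b=Y_{zy}/\bar m_y$, and average over $z\sim\bar m$.

Put $s=1/(\delta^2h)$ and $t=s/\delta$. For $u\in\{s,t\}$ let $G_u=((1+u)I-A)^{-1}$ and $R_u=uG_u$. Then $R_u\ge0$ and $\|R_u\|\le1$. The resolvent identity $G_u=(I-R_u)G$ gives

$$R_u=uh(I-R_u)\Pi+X,\qquad\|X\|=\|u(I-R_u)E\|\le2\delta .$$

It follows that $\|(I-R_u)\Pi\|\le2\delta^2$ and $\|R_u(I-\Pi)\|\le4\delta$. Hence $\|R_u-\Pi\|\le5\delta$.

Let $A'=A/(1+s)$. Its lifetime is at most $(1+s)/s\le2\delta^2T$, and its Green function is $(1+s)G_s$. Therefore $\Gamma-\Gamma'=R_s\Gamma$. Since $\|\Gamma/h-\Pi\|\le\delta$, inequality (4) gives

$$\Gamma-\Gamma'\ge(1-6\delta)h\Pi .\tag{5}$$

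For the opposite bound, use the expansions

$$G=\frac1t\sum_{j\ge1}R_t^j,\qquad G_s=\frac1t\sum_{j\ge1}(1-\delta)^{j-1}R_t^j .$$

With $J=202$, they give $\Gamma-\Gamma'\le G-G_s\le2J\delta G+R_t^{2J}G$. By (4), $R_t^2=(1-10\delta)\Pi+Q$, where $Q\ge0$ has row sums at most $10\delta$. As $\Pi R_t\le\Pi$,

$$R_t^{2J}=Q^J+(1-10\delta)\sum_{i<J}Q^i\,\Pi\,R_t^{2(J-1-i)}\le Q^J+\Pi .$$

Also $\Pi G\le(1+\delta)h\Pi$. Thus

$$\Gamma-\Gamma'\le(1+\delta)h\Pi+2J\delta G+Q^JG,\tag{6}$$

and the last term has row sums at most $(10\delta)^JT=O(\delta)$.

It remains to pass from $m$ to the reference $\pi$. Put $\bar\pi=\pi/\pi(B)$. Excessiveness gives $\bar\pi\ge\bar\pi R_t^2\ge(1-10\delta)\bar m$. Both $\bar\pi$ and $\bar m$ sum to one, so the set

$$B^\circ=\{y\in B:\bar\pi_y\le(1+\sqrt\delta)\bar m_y\}$$

has $\bar m(B\setminus B^\circ)\le10\sqrt\delta$. Let $\lambda=(1-6\delta)h/((1+\sqrt\delta)\pi(B))$. Then $\lambda\pi(B^\circ)\ge h/2\ge\delta H/2\ge M$. From (5), (6) and $h\Pi\le2G$, we obtain for $x,y\in B^\circ$

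$$\lambda\pi_y\le(\Gamma-\Gamma')_{xy}\le\lambda\pi_y+O(\sqrt\delta)G_{xy}+(Q^JG)_{xy}.\tag{7}$$

Replace the piece by the trace of $A'$ on $B^\circ$, and mark its quantities with primes. By (7), $B^\circ$ is a core of height $\lambda$ for $A$. Moreover, each new core of height $\lambda'$ is a core of height $\lambda'+\lambda$ for $A$. Hence $\rho\ge\rho'+\lambda$ on $B^\circ$.

We also have $\theta\le(1+s)\theta'$, $\theta\le1$ and $\sum m_x\theta_{xy}G_{xy}\le2m(B)$. Pairs not inside $B^\circ$ contribute at most $20\sqrt\delta\,m(B)$ to the defect. Summing (7) against $m_x\theta_{xy}$, and using $s\le\delta$, shows that the replacement lowers the defect by at most $O(\sqrt\delta)m(B)$.

The union of all the systems constructed has size at most one and load $O(\delta H)\le H/2$. The total error is $O(\sqrt\delta)=O(H^{-1/400})$. ∎

## 6 From cores to a hierarchy

Cores may overlap and may have large boundaries. We first enlarge them to sets that the walk rarely leaves.

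**Lemma 5.** *In a system with $m=\pi$, let $B$ be a core of height $\lambda$, and let $\alpha\in(0,1)$. There is a set $B^+\supseteq B$ on which $\Gamma_{uv}\ge(1-\alpha)^2\lambda\pi_v$, and whose total flow to and from its complement is at most $4\pi(B^+)/(\alpha\sqrt M)$.*

*Proof.* Let $p$ and $p^*$ be the probabilities of hitting $B$ under $A$ and $A^*$. Both equal one on $B$. We have $p=Ge$, where $e=p-Ap\ge0$ is supported on $B$. Domination, applied first in $x$ and then in $y$ for the reversed walk, gives

$$\Gamma_{xy}\ge\lambda\,p_x\,p^*_y\,\pi_y\qquad(x,y\in V).$$

Evaluating $Ge$ on $B$ gives $\lambda\sum_y\pi_ye_y\le1$. By (1), $\sum\mu_{xy}(p_x-p_y)^2\le2/\lambda\le2\pi(B)/M$. The same holds for $p^*$, since $B$ is also a core for $A^*$.

Let $\psi=(\min\{p,p^*\}-1+\alpha)_+/\alpha$, which equals one on $B$. By Cauchy–Schwarz,

$$\sum\mu_{xy}|\psi_x^2-\psi_y^2|\le\frac4{\alpha\sqrt M}\sum\pi_x\psi_x^2 .$$

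For $\zeta$ uniform on $(0,1)$, the two sums are the expected boundary flow and the expected weight of $\{\psi^2>\zeta\}$. One of these level sets therefore serves as $B^+$. ∎

**Proof of Theorem 1.** The lower bound is the definition of $\lambda(B)$. If $\eta\le\frac12$, the mean gain is at most two, and the trivial partition works by Markov's inequality.

Otherwise take $A=\eta P$ and $m=\pi$. Then $\Gamma=\eta\hat P/(1-\eta)$ and $\gamma_{ij}=\Gamma_{ij}/A_{ij}$. The probability of a transition is at most twice its flow. Put $\alpha=\varepsilon/8$ and $K=\varepsilon^{-C}$.

While the remaining nodes contain a core, choose one of greatest height $\lambda$. Enlarge it by Lemma 5, applied to the trace on the remaining nodes, and remove the result as a part. Any leftover nodes form the last part. The total flow cut is at most $4/(\alpha\sqrt M)$.

Apply Proposition 5 to the disjoint union of the traces on these parts. In a removed part, $\rho\le\lambda$ by maximality. In the leftover part, $\rho=0$.

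Consider transitions inside a part that have $\gamma_{ij}\ge K$, so that $\theta_{ij}\ge A_{ij}/\Gamma_{ij}$. Each one with $\rho_{ij}\pi_j<(1-\alpha)\Gamma_{ij}$ contributes at least $\alpha\mu_{ij}$ to the defect. Together these carry flow $O(K^{-1/800}/\alpha)$. Every other one lies in a removed part $B$ and has $\Gamma_{ij}\le\lambda\pi_j/(1-\alpha)$. By Lemma 5,

$$\hat P_{ij}\le(1-\alpha)^{-3}\lambda(B)\pi_j\le(1+\varepsilon)\lambda(B)\pi_j .$$

For a sufficiently large absolute $C$, the exceptional transitions have probability at most $\varepsilon$. ∎

**Proof of Theorem 2.** Both terms in the maximum defining $S_{\mathcal H}$ are at most $\hat P_{ij}$. Thus $S(P,\hat P)\le S_{\mathcal H}$ for every hierarchy.

Conversely, let $\mathcal C_l$ be the partition from Theorem 1 for $\varepsilon=2^{-l-1}$, and let $C_1\ge1$ be the constant of that theorem. Let $\mathcal H_k$ be the common refinement of all $\mathcal C_l$ with $l\ge k$. With probability at least $1-2^{-k}$, a transition satisfies the conclusion of Theorem 1 for every $l\ge k$. It then lies in one part of $\mathcal H_k$, so these partitions form a hierarchy.

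Levels cannot decrease on passing to subsets. Such a transition therefore also satisfies

$$\hat P_{ij}\le2^{C_1(k+1)}\max\{(1-\eta)P_{ij},\lambda_{ij}\pi_j\}.$$

The logarithm of the ratio of $\hat P_{ij}$ to this maximum has an exponential tail with absolute constants. Its mean is $S_{\mathcal H}-S(P,\hat P)$, which is therefore $O(1)$. ∎

## 7 One-way networks

**Proof of Theorem 3.** Choose a ranking $w$ that attains $\beta$. Let $A$ retain only the descending transitions of $P$. Then $A$ is nilpotent, $\pi$ is excessive, and $N_w=1$.

Apply Lemma 2 with $n=4^k$, and let $E_k$ be the set of pairs lying in a common episode. Descending transitions outside $E_k$ have probability $O(2^{-k})$. By domination, a run of descending steps from any node visits a given episode at most $16^k$ times in expectation.

Cut the stationary walk at its non-descending steps. Visits in the first run receive weight at most $f(0)$. A new run begins at time $t\ge1$ with probability $\beta$, and its visits receive weight at most $f(t-1)$. With $q=f(0)+\beta$, the Markov property gives

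$$\sum_{(i,j)\in E_k}\pi_i\hat P_{ij}\le16^kq .$$

The function $\phi=1+q^{-1}\sum_{k\ge1}32^{-k}1_{E_k}$ therefore satisfies $\sum\pi_i\hat P_{ij}\phi_{ij}\le2$. By Jensen's inequality, $D_{\rm KL}\ge\langle\log\phi\rangle_P-1$.

On $E_k$ we have $\log\phi\ge-\log q-5k$. For descending transitions, the first such $k$ has an exponential tail. Hence $\langle\log\phi\rangle_P\ge-(1-\beta)\log q-O(1)$. Finally, $-\beta\log q\le-\beta\log\beta<1$. ∎

**Proof of Proposition 4.** Let $A=\eta P$, which has operator norm $\eta$. In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. Regularity gives

$$\langle A,\Gamma\rangle=\bar\gamma\|A\|_F^2,\qquad\operatorname{tr}(A\Gamma)=\frac{\chi}{1-\eta}\|A\|_F^2 .$$

From $\Gamma=A+A\Gamma=A+\Gamma A$ we obtain

$$\langle A,\Gamma\rangle-\operatorname{tr}(A\Gamma)=\|A\|_F^2-\operatorname{tr}\big((I-A^{\mathsf T})\Gamma A\big),$$

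$$\|(I-A^{\mathsf T})\Gamma\|_F^2\le2\langle A,\Gamma\rangle-(1-\eta^2)\|\Gamma\|_F^2 .$$

Apply Cauchy–Schwarz to the last trace, and use $\|\Gamma\|_F\ge\bar\gamma\|A\|_F$. This proves the stated inequality. For $\eta=0.8$ and sufficiently small $\chi$, it gives $\bar\gamma<2.67$. Jensen's inequality then gives $D_{\rm KL}\ge\log(5/\bar\gamma)>0.9$. ∎

## 8 Limits of the results

**The polynomial factor is necessary.** On a ring of $\ell$ nodes, step forward by one with probability $1-a$. Otherwise jump forward by a uniform distance in $\{2,\dots,L\}$. Let $\ell\to\infty$, then $\eta\to1$, then $L\to\infty$.

Count the paths made of one jump with unit steps before and after it. All but a vanishing fraction of the jumps have gain at least

$$(1-o(1))\Big(\sum_{t\ge0}(1-a)^t\Big)^2=(1-o(1))\,a^{-2}.$$

Yet any set $B$ containing both ends has $\lambda(B)\pi_j\le\hat P_{ji}$, which vanishes as $\ell\to\infty$. Taking $a=2\varepsilon$ shows that the factor $\varepsilon^{-C}$ in Theorem 1 must be at least of order $\varepsilon^{-2}$. The same example shows that the constant in Theorem 2 cannot be zero.

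**The Markov property is necessary.** Let $F$ be the set of divisors of $(n!)^k$. Draw a velocity $b$ uniformly from $F$, and draw $X_0$ uniformly from a ring of $\ell$ nodes. The sequence $X_t=X_0+tb$ is stationary. Let $P$ be its one-step transition matrix, and let the observer use

$$\hat P_{ij}=(1-\eta)\sum_{t\ge0}\eta^t\Pr(X_{t+1}=j\mid X_0=i).$$

For each $1\le t\le n$, we have $|tF\cap F|/|F|\to1$ as $k\to\infty$. Hence $\hat P_{ij}\ge(1-\eta^n)P_{ij}$ for all but a vanishing fraction of transitions, while $\hat P\ge(1-\eta)P$ always.

Letting $\ell$, then $k$, then $n$ tend to infinity gives $D_{\rm KL}\to0$ for every fixed $\eta$. Meanwhile $\beta\le(\max F)/\ell\to0$ and $\chi\to0$. For $\eta$ near one, the conclusions of Theorems 1–3 therefore fail for this source.
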